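# Density Estimation in Large Dimensions: Exact Risks and Configurational Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a density on $\mathbb R^d$ can be estimated, by any method, from $n=e^{\alpha d}$ samples as $d\to\infty$. Split the density into states without increasing its Fisher information per coordinate. Under a mild regularity condition, the total variation error can be brought down to the mass of the states that are too rare to be sampled. This is optimal even for an estimator that is given the score. The threshold for consistency is therefore a configurational entropy of the data distribution. We also obtain, in closed form and for every $\alpha$, the minimax Kullback–Leibler risk over all densities with given bounds on their second moment and Fisher information.

## 1 Introduction

Given $n$ independent points from an unknown density $\rho$ on $\mathbb R^d$, how accurately can $\rho$ be recovered? In fixed dimension the answer comes from minimax theory, in the best cases with exact constants [3]. When $\alpha=(\log n)/d$ is held fixed, a rate such as $n^{-2/(d+4)}$ is itself a constant. Results that hold up to constant factors then say little, and the object of interest is the limiting risk as a function of $\alpha$.

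Biroli and Mézard [1] studied the kernel estimator in this regime, motivated by diffusion models [2]. They found a glass transition, beyond which a few data points dominate the estimate. For Gaussian data the best bandwidth lies in the glassy phase, and its Kullback–Leibler error is proportional to $d$ at every $\alpha$.

This leaves open how much of the failure belongs to the kernel estimator and how much to the estimation problem. We answer that question. Section 2 describes the answer informally, Sections 3–5 state it, and Sections 6–7 prove it.

## 2 A high-level overview: real and artificial states

### 2.1 A simple example: Gaussian clusters

Let $\rho$ be a uniform mixture of $e^{Rd}$ Gaussians $\mathcal N(\theta_k,vI)$ with well separated, unknown centres. If $\alpha<R$, the sample misses almost every cluster and estimation is hopeless. If $\alpha>R$, each cluster is visited many times.

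Now let $\rho=\mathcal N(0,I)$. For $v<1$ this density is also close to a mixture of exponentially many Gaussians of variance $v$, which is how a kernel estimator tries to build it. Yet it is easy to learn.

Fisher information tells the two cases apart. In the first, the mixture and its components both have Fisher information about $1/v$ per coordinate. In the second, passing to the components raises it from $1$ to $1/v$. We call a decomposition *free* when it does not raise the Fisher information.

### 2.2 Short overview of the main results

**The learning curve.** Let $\Theta(\alpha)$ be the largest mass that a free decomposition can place in states rarer than $e^{-\alpha d}$. Theorem 3 identifies $\Theta(\alpha)$ as the optimal total variation risk. It is the analogue of the missing mass of a discrete distribution [9]. The point $\Sigma$ where it vanishes is a static version of the configurational entropy of glasses [7, 8].

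The difficult part is the upper bound. The states are unknown, may overlap, and have no prescribed shape. Nevertheless, learning their shapes costs nothing on the exponential scale.

**An explicit minimax risk.** Theorem 6 computes the minimax risk for the loss used in [1], assuming only bounds on the second moment and the Fisher information.

The closest earlier results are the following. McDonald [4] gives minimax rates when the dimension grows. Baliga [5] shows that $d^{\Theta(\sqrt d)}$ samples are necessary and sufficient under uniform bounds on curvature and posterior covariance. He also constructs a smooth multimodal family that needs $e^{cd}$ samples. Koehler, Lee and Vuong [6] show that about $k$ samples suffice for a distribution with $k$ slow modes, provided that an accurate score is supplied. Here no score is supplied, and the exponent is determined for general distributions.

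**Method.** The proof has three steps.

1. We approximate any density by a mixture of Lipschitz images of Gaussians without raising its Fisher information. This is in the spirit of the decompositions in [10, 11, 12], but uses a different construction.
2. Soft covering [13] bounds the number of components needed. This locates $\rho$ in Wasserstein distance.
3. An eigenvalue count upgrades the approximation to total variation. It combines a duality argument with Nash's method [15]. The link between small sets and the number of small eigenvalues is familiar from [14].

The estimators are not computationally efficient, and we give no rate of convergence in $d$.

## 3 General setup

Throughout, $n=\lceil e^{\alpha d}\rceil$ with $\alpha>0$, and limits are taken as $d\to\infty$. All measures have finite second moment, and we identify a density with its measure. Write $\mu_t=\mu*\mathcal N(0,tI)$. The normalized second moment, entropy, Fisher information and Wasserstein distance are

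$$m(\mu)=\frac1d\int|x|^2d\mu,\qquad s(\mu)=-\frac1d\int\mu\log\mu,\qquad j(\mu)=\frac4d\int|\nabla\sqrt\mu|^2,\qquad w=\frac{W_2}{\sqrt d}.$$

Put $\Delta_t(\mu)=j(\mu)-j(\mu_t)\ge0$.

### 3.1 Class of densities

**Definition 1 (Regular families).** A sequence $\mathcal P=(\mathcal P_d)$ of sets of densities on $\mathbb R^d$ is *regular* if, for some $M\ge1$, all its members satisfy $\int|x|^4\rho\le M^2d^2$ and $j(\rho)\le M$, and

$$\lim_{t\to0}\ \limsup_{d\to\infty}\ \sup_{\rho\in\mathcal P_d}\Delta_t(\rho)=0 .$$

The last condition says that very fine oscillations carry a negligible share of the Fisher information.

### 3.2 Definition: "configurational entropy"

A *decomposition* of $\rho$ is a finite mixture representation $\rho=\sum_u\pi_u\rho^u$. We view it as a pair $(U,X)$ with $U\sim\pi$ and $X\sim\rho^U$. Its *information density* and *cost* are

$$\imath=\imath(U;X)=\log\frac{\rho^U(X)}{\rho(X)},\qquad c=\mathbb E\,j(\rho^U)-j(\rho).$$

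When the cost is finite, expanding the square gives

$$c=\frac1d\,\mathbb E|\nabla_x\imath|^2=\frac4d\sum_u\int\big|\nabla\sqrt{\mathbb P(U=u\mid X=x)}\big|^2\rho(x)\,dx.\tag{1}$$

If the states have disjoint supports, then $\imath=-\log\pi_U$. A sequence of decompositions is *free* if $c\to0$.

**Definition 2.** The *missing mass* and the *configurational entropy* of $\mathcal P$ are

$$\Theta(\alpha)=\lim_{\eta\to0}\limsup_{d\to\infty}\ \sup_{\rho\in\mathcal P_d,\ c\le\eta}\mathbb P(\imath>\alpha d),\qquad \Sigma=\inf\{\alpha>0:\Theta(\alpha)=0\}.$$

By a diagonal argument, $\Theta(\alpha)$ is the supremum of $\limsup_d\mathbb P(\imath>\alpha d)$ over free decompositions of sequences $\rho\in\mathcal P_d$. It is nonincreasing, so it has at most countably many discontinuities.

## 4 Results

### 4.1 The learning curve

**Theorem 3.** *Let $\mathcal P$ be regular and let $\Theta$ be continuous at $\alpha$.*

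*(a) There are estimators $\hat\rho$ with*
$$\limsup_{d\to\infty}\ \sup_{\rho\in\mathcal P_d}\mathbb E\,\mathrm{TV}(\hat\rho,\rho)\le\Theta(\alpha).$$

*(b) Suppose that a sequence $\rho\in\mathcal P_d$ and a free decomposition of it are known. A label $U\sim\pi$ is drawn once and hidden, and all $n$ samples come from $\rho^U$. Then*
$$\sup\ \limsup_{d\to\infty}\ \inf_{\hat\rho}\ \mathbb E\,\mathrm{TV}(\hat\rho,\rho^U)=\Theta(\alpha),$$
*where the supremum is over all such sequences and decompositions.*

A particular family, such as a single known density, can be easier than (a) indicates. Part (b) shows that (a) is sharp once we allow perturbations that keep the score: by (1), the known field $\nabla\log\rho$ approximates the true score $\nabla\log\rho^U$ with mean squared error $o(d)$.

**Corollary 4.** *If $\alpha>\Sigma$, a regular family can be estimated with uniformly vanishing total variation error. If $\alpha<\Sigma$, some free decomposition makes every estimator inconsistent in the setting of (b).*

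### 4.2 Checking the hypotheses

**Proposition 5.** *Assume that all fourth moments are $O(d^2)$, and fix $K,t>0$.*

*(i) The positive $C^1$ densities with $K$-Lipschitz score form a regular family.*

*(ii) For every probability measure $\nu$ one can choose $\tau\in[t/2,t]$ so that the densities $\nu_\tau$ form a regular family.*

*(iii) Suppose each $\rho\in\mathcal P_d$ is positive, $C^1$, and a finite mixture $\sum_k\lambda_k\nu^k$ of laws satisfying $\operatorname{Ent}_{\nu^k}f^2\le2K\int|\nabla f|^2d\nu^k$. Then for $a<\alpha$,*
$$\Theta(\alpha)\le\limsup_d\ \sup_{\rho\in\mathcal P_d}\ \sum_k\lambda_k\mathbf 1\{\lambda_k<e^{-ad}\}.$$
*In particular, $\Sigma\le R$ if there are at most $e^{Rd}$ components.*

For example, the class of all densities with Lipschitz score and a log-Sobolev inequality is learnable in total variation at every $\alpha>0$. It contains the isotropic Gaussian studied in [1].

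## 5 A detailed example: bounded Fisher information

For $\sigma\ge1$, let $\mathcal F_d(\sigma)=\{\rho:\ m(\rho)\le1,\ j(\rho)\le\sigma^2\}$. No regularity is assumed. Let $z_\alpha>1$ be the unique solution of $\log z-1+1/z=\alpha$.

**Theorem 6.** *For every $\alpha>0$ and $\sigma\ge1$,*
$$\lim_{d\to\infty}\ \inf_{\hat\rho}\ \sup_{\rho\in\mathcal F_d(\sigma)}\frac1d\,\mathbb E\,D_{KL}(\rho\|\hat\rho)=\mathcal R(\alpha,\sigma):=\begin{cases}\log\sigma-\alpha,&\sigma\ge z_\alpha,\\[2pt](\sigma-1)/z_\alpha,&\sigma\le z_\alpha.\end{cases}$$

There are two phases, separated at $\alpha=\log\sigma-1+1/\sigma$. Below this value, a least favourable density consists entirely of unseen clusters. Above it, a Gaussian bulk coexists with a fraction $(\sigma-1)/(z_\alpha-1)$ of unseen clusters. As $\alpha\to\infty$, the risk behaves as $(\sigma-1)e^{-\alpha-1}$.

## 6 Proofs

### 6.1 Summary of the tools

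**Heat flow.** The functional $j$ is convex and lower semicontinuous, and $j(\mu_t)$ is nonincreasing in $t$ and at most $1/t$. The function $w^2$ is jointly convex, and $w(\mu_t,\nu_t)\le w(\mu,\nu)$. We use de Bruijn's identity, the speed bound, the HWI inequality and the regularization estimate of the heat flow [16, Chapters 4, 10, 11]:

$$s(\mu_b)-s(\mu_a)=\frac12\int_a^bj(\mu_t)\,dt,\qquad w(\mu_a,\mu_b)\le\frac12\int_a^b\sqrt{j(\mu_t)}\,dt,\tag{2}$$
$$s(\nu)-s(\mu)\le\sqrt{j(\mu)}\;w(\mu,\nu),\tag{3}$$
$$s(\nu_t)\ge s(\mu)-w(\mu,\nu)^2/t.\tag{4}$$

By (3), $|s(\nu_t)-s(\mu_t)|\le w(\mu,\nu)/\sqrt t$. Comparing the two entropy increments over $[h/2,h]$ gives

$$j(\nu_h)\le j(\mu)+10h^{-3/2}w(\mu,\nu).\tag{5}$$

**Likelihood ratios.** For probability measures $P\ll Q$ and $\ell=\log(dP/dQ)$,

$$P(\ell<-t)\le e^{-t},\qquad \mathbb E_P\,\ell_+\le\mathbb E_P\,\ell+1.\tag{6}$$

This applies to information densities, conditional or not.

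**Truncated transport.** Let $w_0(\mu,\nu)$ be the infimum of $\mathbb E\min(1,|X-Y|/\sqrt d)$ over couplings. It is a jointly convex metric, bounded by both $w$ and $\mathrm{TV}$. For random measures whose expected fourth moments are $O(d^2)$, Cauchy–Schwarz gives

$$\mathbb E\,w^2\le C\sqrt{\mathbb E\,w_0}.\tag{7}$$

**Soft covering.** Consider a decomposition of $\rho$ and functions $0\le f^u\le\min(\rho^u,e^{ad}\rho)$. Draw $N=\lceil de^{ad}\rceil$ independent labels $u_i\sim\pi$. The variance of $N^{-1}\sum_i f^{u_i}(x)$ is at most $\rho(x)^2/d$, so

$$\mathbb E\Big\|\frac1N\sum_if^{u_i}-\mathbb Ef^U\Big\|_1\le d^{-1/2}.\tag{8}$$

Taking $f^u=\rho^u\mathbf 1\{\rho^u\le e^{ad}\rho\}$ yields $\mathbb E\,\mathrm{TV}(N^{-1}\sum_i\rho^{u_i},\rho)\le\mathbb P(\imath>ad)+d^{-1/2}$.

Below, $Z,Z',Z_i$ denote independent standard Gaussian vectors.

### 6.2 States of small description length

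An *$L$-generator* is the law of $F(G)$, where $F$ is $L$-Lipschitz and $G$ is standard Gaussian in dimension at most $Ld$.

**Lemma 7.** *Given $\nu^0,\nu^1,\nu^2$, write $w_{ik}=w(\nu^i,\nu^k)$. There is a 2-Lipschitz map $T$ with*
$$w(T_\#\nu^1,\nu^0)^2\le2\,(2w_{01}^2+2w_{12}^2-w_{02}^2).$$

*Proof.* Glue optimal couplings of the two consecutive pairs to obtain $(X_0,X_1,X_2)$. Let $\varphi$ be a convex Kantorovich potential for $(\nu^0,\nu^2)$. The parallelogram identity and duality give

$$d\,(2w_{01}^2+2w_{12}^2-w_{02}^2)=2\,\mathbb E[\varphi(X_0)+\varphi^*(X_2)-X_0\cdot X_2]+\mathbb E|X_0+X_2-2X_1|^2 .$$

The proximal map $P$ of $\varphi$ is 1-Lipschitz. If $x'=P(x+y)$, then $x+y-x'\in\partial\varphi(x')$. Together with $\varphi^*(y)\ge x'\cdot y-\varphi(x')$, this gives Carlier's inequality [17]:

$$\varphi(x)+\varphi^*(y)-x\cdot y\ge|x-P(x+y)|^2.$$

Take $T(z)=P(2z)$ and use $|X_0-T(X_1)|\le|X_0-P(X_0+X_2)|+|X_0+X_2-2X_1|$. ∎

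**Proposition 8.** *For all $M,\varepsilon>0$ there is $L$, independent of $d$, with the following property. If $m(\rho),j(\rho)\le M$, there is a finite mixture $\mu=\sum_u\pi_uq^u$ of $L$-generators with*
$$w(\mu,\rho)\le\varepsilon,\qquad \mathbb E\,j(q^U)\le j(\rho)+\varepsilon.$$

*Proof.* Constants $C$ depend only on $M$. It suffices to reach accuracy $C\varepsilon$ for $\varepsilon<1$.

*A variational problem.* A chain of depth $k\ge1$ starts from a finitely valued random vector $X_0=U$ and sets $X_i=T_i(X_{i-1})+\sqrt{a_i}Z_i$ for $i\le k$. Each $T_i$ is 2-Lipschitz and $0<a_i\le1$. Given $U=u$, the law $q^u$ of the output $X$ is a $2^k$-generator. Let $\mu$ be the law of $X$, put $\kappa=\sqrt{j(\rho)}+\varepsilon$, and for $\Lambda\ge1$ define

$$D(\mu)=\kappa\,w(\mu,\rho)+s(\rho)-s(\mu),\qquad \Phi=\frac1dI(U;X)+\Lambda D(\mu),$$

where $I$ is mutual information. By (3), $D(\mu)\ge\varepsilon\,w(\mu,\rho)$.

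Choose $U$ with law within $1/\Lambda$ of $\rho$ in $w$, and let $X=U+\Lambda^{-1/2}Z$. By (2), (4) and the Gaussian capacity bound, this chain has $\Phi\le A:=C+\log\Lambda$. Fix $\Lambda$ with $A+1\le\varepsilon^2\Lambda$.

Take $\beta>0$ small in terms of $M,\varepsilon,\Lambda$. Put $\ell=\lceil\beta^{-2}\rceil$, $t_i=\beta^{\ell+1-i}$ for $0\le i\le\ell$, and $\theta=\beta t_0$. The infimum of $\Phi$ over chains of depth at most $k$ is nonincreasing in $k$ and lies in $[0,A]$. Hence there is a chain of depth at most $1+2A/\theta$, with $\Phi\le A+1$, for which appending one or two steps cannot lower $\Phi$ by more than $2\theta$. Fix this chain. It satisfies $w(\mu,\rho)\le\varepsilon$.

*Adding noise.* Write $j_t=j(\mu_t)$. By (2),

$$D(\mu_b)-D(\mu)\le\frac12\int_0^b\sqrt{j_t}\,(\kappa-\sqrt{j_t})\,dt\le Cb.\tag{9}$$

Noise does not increase mutual information. If $\sqrt{j_{t_0}}>\kappa+\varepsilon$, adding noise of variance $t_0$ would therefore lower $\Phi$ by at least $\varepsilon^2t_0/2>2\theta$. So $j_t\le(\kappa+\varepsilon)^2\le j(\rho)+C\varepsilon$ for $t\ge t_0$.

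*Adding noise and transporting back.* Some $i<\ell$ has $j_{t_i}-j_{t_{i+1}}\le C\beta^2$. Put $a=t_i$ and $\delta=(t_{i+1}-t_i)/2$, so that $\theta\le a\le4\beta\delta$. Apply Lemma 7 to $\mu_a,\mu_{a+\delta},\mu_{a+2\delta}$. By (2) and (3), $w_{01},w_{12}\le\frac\delta2\sqrt{j_a}$ and $\sqrt{j_a}\,w_{02}\ge\delta j_{a+2\delta}$. Hence

$$2w_{01}^2+2w_{12}^2-w_{02}^2\le2\delta^2(j_a-j_{a+2\delta}),$$

and we obtain $T$ with $w(T_\#\mu_{a+\delta},\mu_a)\le C\beta\delta$.

Let $\mu'$ be the law of $X'=T(X+\sqrt{a+\delta}\,Z)+\sqrt{\beta\delta}\,Z'$. By (2) and (4), $w(\mu',\mu_a)\le C\beta\delta$ and $s(\mu')\ge s(\mu_a)-C\beta\delta$. With (9), this gives $D(\mu')\le D(\mu)+C\beta\delta$. By data processing and (2),

$$\frac1d\big[I(U;X)-I(U;X')\big]\ge\frac12\int_a^{a+\delta}\big(\mathbb E\,j(q^U_t)-j_t\big)\,dt.$$

By the choice of the chain, the left side is at most $2\theta+C\Lambda\beta\delta$. So some $t\in[a,a+\delta]$ has $\mathbb E\,j(q^U_t)\le j_t+C\Lambda\beta$. Also $w(\mu_t,\rho)\le\varepsilon+\sqrt\beta$. For small $\beta$, the states $q^u_t$ have the required properties. ∎

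**Lemma 9.** *For all $L\ge1$ and $\varepsilon\in(0,1)$ there is $C$ with the following property. For $d\ge2$ there is a set $\mathcal G$ of measures with $\log|\mathcal G|\le d^C$, such that every $L$-generator $q$ with $m(q)\le d$ is within $\varepsilon$ of $\mathcal G$ in $w$.*

*Proof.* We have $\mathbb E\|\nabla F(G)\|_{HS}^2\le L^2d$. Discarding the Hermite components of $F$ of degree at least $k=\lceil4L^2/\varepsilon^2\rceil$ therefore changes $F$ by at most $\varepsilon\sqrt d/2$ in $L^2$. What remains lies in a ball of radius $d$ in a space of dimension at most $d(Ld+1)^k$. Take an $\varepsilon\sqrt d/2$-net of that ball. ∎

### 6.3 From approximate to exact decompositions

**Lemma 10.** *Let $(U,X)$ be a decomposition of $\rho$, where $j(\rho)<\infty$. Put $Y=X+\sqrt hZ$, and draw $X'$ afresh from the conditional law of $X$ given $Y$. Then $\mathbb E|X-X'|^2\le4hd$, and $(U,X')$ is a decomposition of $\rho$ of cost at most $\mathbb E\,j(\rho^U_h)-j(\rho_h)$.*

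*Proof.* The pairs $(X',Y)$ and $(X,Y)$ have the same law, which gives the distance bound and $X'\sim\rho$. The functions $r^u=\rho^u_h/\rho_h$ are smooth and bounded, with gradients of at most linear growth. The new states are $\rho\cdot(r^u*\gamma)$, where $\gamma=\mathcal N(0,hI)$. By Cauchy–Schwarz,

$$\frac{|\nabla r^u*\gamma|^2}{r^u*\gamma}\le\frac{|\nabla r^u|^2}{r^u}*\gamma .$$

Integrate against $\rho$, average over $u$, and apply (1) to both sides. ∎

**Lemma 11.** *Let $\mathcal P$ be regular with $\Sigma<a$, and let $\rho\in\mathcal P_d$. Let $\mu=\sum_u\pi_uq^u$ be finite mixtures with $w(\mu,\rho)\to0$ and $\mathbb E\,j(q^U)\le j(\rho)+o(1)$. For $N=\lceil de^{ad}\rceil$ independent labels,*
$$\mathbb E\,w_0\Big(\frac1N\sum_iq^{u_i},\ \rho\Big)\to0.$$

*Proof.* Attach the label $U$ to an optimal coupling of $\mu$ and $\rho$. This gives a decomposition of $\rho$ with $\mathbb E\,w(\rho^U,q^U)^2\le w(\mu,\rho)^2$. Apply Lemma 10 with $h\to0$ so slowly that $h^{-3/2}w(\mu,\rho)\to0$. By (5), the new cost is at most

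$$\mathbb E\,j(q^U)+o(1)-j(\rho_h)\le\Delta_h(\rho)+o(1)\to0 .$$

The new decomposition is free, so $\mathbb P(\imath>ad)\to0$ and soft covering applies to it. Its states are on average within $o(1)$ of the $q^u$ in $w$. Convexity of $w_0$ finishes the proof. ∎

### 6.4 Counting slow modes

Definition 2 controls only states of appreciable total mass. Atypical regions may still carry very many small eigenvalues of the Langevin generator. The next proof suppresses them with a potential of small mean.

**Lemma 12.** *Let $p$ be a smooth positive density with $m(p),j(p)\le M$, and let $a>0$, $0<\eta\le1$, $0<\theta\le1/4$. Suppose that every decomposition of $p$ of cost at most $\eta$ has $\mathbb P(\imath>ad)\le\theta$. Then there is a subspace $\mathcal H\subset L^2(\mathbb R^d)$ with*
$$\dim\mathcal H\le\frac3\theta\exp\Big(d\big[a+\sqrt\theta\,(2+\log\tfrac1\theta)\big]\Big)$$
*such that every decomposition of $p$ of cost $c$ satisfies*
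$$\mathbb E\operatorname{dist}(\sqrt{p^U},\mathcal H)^2\le\frac c{\eta\sqrt\theta}+(4+2M)\sqrt\theta .$$

*Proof.* Norms are taken with respect to $p$. Put $N=e^{ad}/\theta$ and $\mathcal E(f)=\frac4{\eta d}\int|\nabla f|^2p$.

*The potential.* Let $\mathcal S$ be the set of bounded $f\ge0$ in $H^1_{\rm loc}$ with $\|f\|_2=1$, $p\{f>0\}\le1/N$ and $\mathcal E(f)\le1$. A finite convex combination $r=\sum_{i\ge1}\lambda_if_i^2$, with $f_i\in\mathcal S$, defines a decomposition by

$$\mathbb P(U=i\mid x)=\frac{\lambda_if_i^2}{1+r},\qquad\mathbb P(U=0\mid x)=\frac1{1+r}.$$

The square roots of these probabilities form the radial projection of $(1,\sqrt{\lambda_1}f_1,\sqrt{\lambda_2}f_2,\dots)$ onto the unit sphere. This projection is a contraction outside the unit ball, so the cost is at most $\eta$ by (1).

For $i\ge1$ we have $\mathbb P(\imath\le ad\mid U=i)\le e^{ad}p\{f_i>0\}\le\theta$. The hypothesis then gives $\mathbb P(U\ne0)\le2\theta$. By Cauchy–Schwarz,

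$$1=\Big(\int rp\Big)^2\le\int\frac r{1+r}\,p\cdot\int r(1+r)\,p\le2\theta\,(1+\|r\|_2^2),$$

so $\|r\|_2^2\ge1/(4\theta)$. Let $r_*$ be the point of least norm in the closed convex hull of $\{f^2:f\in\mathcal S\}$ in $L^2(p)$. Then $\phi=r_*/\|r_*\|_2^2\ge0$ satisfies

$$\int\phi\,p\le4\theta,\qquad\int\phi f^2p\ge1\quad(f\in\mathcal S).$$

If $\mathcal S$ is empty, take $\phi=0$.

*The operator.* On its maximal domain in $L^2(p)\cap H^1_{\rm loc}$, the form

$$Q(f)=\mathcal E(f)+\int\Big[\phi+\frac\theta d\big(|\nabla\log p|^2+|x|^2\big)\Big]f^2p$$

is closed, densely defined and Markovian. Its operator $H$ therefore generates a positive sub-Markov semigroup [20, §1.3].

By the choice of $\phi$ and truncation, $Q(f)\ge\|f\|_2^2$ whenever $f\ge0$ and $p\{f>0\}\le1/N$. For $f\ge0$ with $\|f\|_1\le1$, apply this to $(f-N)_+$ to get

$$Q(f)\ge\|f\|_2^2-2N.\tag{10}$$

With $\psi=f\sqrt p$ we also have $Q(f)\ge\frac\theta d\int(|\nabla\psi|^2+|x|^2\psi^2)\,dx$. Comparison with the harmonic oscillator shows that $H$ has discrete spectrum, and that $\zeta(t)=\operatorname{Tr}e^{-2tH}$ satisfies

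$$\zeta(d)\le(2\sinh2\theta)^{-d}\le\theta^{-d}.$$

*The count.* Apply (10) to each row of the kernel of $e^{-tH}$ and integrate against $p$. This gives $-\zeta'/2\ge\zeta-2N$. Hence $\zeta(t)\le3N$ at $t=d+\frac d2\log\frac1\theta$, and $H$ has at most $3Ne^{2t\sqrt\theta}$ eigenvalues below $\sqrt\theta$.

Let $\mathcal H$ be the span of the corresponding eigenfunctions multiplied by $\sqrt p$. For $f^u=\sqrt{p^u/p}$, we have $\mathbb E\,Q(f^U)\le c/\eta+(4+2M)\theta$. Finally, $\operatorname{dist}(\sqrt{p^u},\mathcal H)^2\le Q(f^u)/\sqrt\theta$. ∎

### 6.5 Nets in total variation

**Proposition 13.** *Let $\mathcal P$ be regular with $\Sigma<b$.*

*(i) Let $p$ be a sequence of densities with fourth moments $O(d^2)$. Suppose $w(p,\rho)\to0$ and $j(p)\le j(\rho)+o(1)$ for some $\rho\in\mathcal P_d$. For every free decomposition of $p$, there are subspaces $\mathcal H$ of dimension at most $e^{bd}$ with $\mathbb E\operatorname{dist}(\sqrt{p^U},\mathcal H)^2\to0$.*

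*(ii) For each $\varepsilon>0$, $\mathcal P_d$ has an $\varepsilon$-net in $L^1$ of logarithmic size $O(e^{bd})$.*

*Proof.* Fix $\Sigma<a<a'<b$ and $N=\lceil de^{ad}\rceil$.

(i) We may assume $p$ smooth and positive. Indeed, in each dimension, a sufficiently small Gaussian convolution changes all the quantities involved by at most $1/d$.

Take any free decomposition of $p$, and let $\hat p=N^{-1}\sum_ip^{u_i}$. Lemma 11 and (7) give $\mathbb E\,w(\hat p,p)^2\to0$. Since $\mathbb E\hat p=p$ and $\mathbb E\,j(\hat p)$ is bounded, (3) gives

$$\mathbb E\,D_{KL}(\hat p\|p)=d\,\big(s(p)-\mathbb E\,s(\hat p)\big)=o(d).$$

Since $\hat p\ge p^{u_i}/N$, the left side is at least $\mathbb E(\imath-\log N)_+-1$ by (6). Thus $\mathbb P(\imath>a'd)\to0$ for every free decomposition of $p$.

Consequently, for each $\theta$ the hypothesis of Lemma 12 holds at level $a'$, for some $\eta>0$ and all large $d$. Let $d\to\infty$, then $\theta\to0$, and diagonalize.

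(ii) Use Proposition 8 and Lemma 9 with an accuracy that tends to zero so slowly that $\log|\mathcal G|\le e^{o(d)}$. The states with $m(q^u)>d$ have total weight $O(1/d)$. By Lemma 11, each $\rho\in\mathcal P_d$ is within $o(1)$, in $w_0$, of a uniform mixture of $N$ elements of $\mathcal G$. This holds uniformly because it holds along every sequence. By (7), $\mathcal P_d$ splits into at most $|\mathcal G|^N$ cells of $w$-diameter $o(1)$.

Let $S$ be a finite subset of one cell whose square roots are $\delta$-separated in $L^2$, and let $p$ be its uniform mixture. Regularity and (5) give, uniformly over $\rho,\rho'\in S$,

$$j(\rho')\le j(p)+o(1),\qquad j(\rho')\le j(\rho)+o(1).$$

The first bound makes $S$ a free decomposition of $p$. The second, with convexity, gives $j(p)\le j(\rho)+o(1)$.

By (i), for large $d$ at least half of the square roots lie within $\delta/4$ of a subspace of dimension at most $e^{bd}$. Their projections are $\delta/2$-separated in its unit ball, so $|S|\le2(1+4/\delta)^{e^{bd}}$. Again the bound is uniform. Take a maximal separated set in each cell, and use $\|\rho-\rho'\|_1\le2\|\sqrt\rho-\sqrt{\rho'}\|_2$. ∎

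### 6.6 Removing the rare states

**Lemma 14.** *Let $\mathcal P$ be regular, $0<\alpha_0<\alpha_1$, $\varepsilon>0$ and $\Theta(\alpha_0)+\varepsilon<1$. For large $d$, every $\rho\in\mathcal P_d$ satisfies $\rho\ge\pi_\flat\rho^\flat$ with $1-\pi_\flat\le\Theta(\alpha_0)+\varepsilon$, where the densities $\rho^\flat$ form a regular family of configurational entropy at most $\alpha_1$.*

*Proof.* Choose $\lambda$ so that, for large $d$, every decomposition of cost at most $2/\lambda$ has $\mathbb P(\imath>\alpha_0d)\le\Theta(\alpha_0)+\varepsilon$. Put $K=2/(\alpha_1-\alpha_0)$. Let $V^*\in[0,1]$ be the supremum of

$$\mathbb P(\imath>ad)-\lambda c-K(\alpha_1-a)\tag{11}$$

over decompositions of $\rho$ and levels $a\le\alpha_1$. Choose $(U,a)$ within $1/d$ of the supremum. For large $d$, we have $c\le2/\lambda$ and $a>\alpha_0+d^{-1/2}$.

Let $\varphi$ be a smooth nondecreasing function with $\varphi'\le2/\sqrt d$, equal to $0$ below $ad-\sqrt d$ and to $\pi/2$ above $ad$. Draw a bit $B$ with $\mathbb P(B=1\mid U,X)=\sin^2\varphi(\imath)$. The square roots of the refined states are Lipschitz functions of $(\sqrt{\rho^u},\sqrt\rho)$, so the chain rule applies. It shows that adding $B$ to the label raises the cost by

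$$\frac4d\,\mathbb E\big[\varphi'(\imath)^2|\nabla\imath|^2\big]\le\frac{16c}d.$$

Set $W=U$ if $B=1$, and $W=\flat$ otherwise. This defines $\pi_\flat$ and $\rho^\flat$, with

$$\mathbb P(\imath>ad)\le1-\pi_\flat\le\mathbb P(\imath>\alpha_0d)\le\Theta(\alpha_0)+\varepsilon.$$

Merging states does not increase the cost. So the cost $c_W$ of $W$ satisfies

$$1-\pi_\flat-\lambda c_W-K(\alpha_1-a)\ge V^*-o(1).\tag{12}$$

On $\{B=1\}$, we have $\imath(W;X)=\imath(U;X)+\imath(B;X\mid U)$. By (6), this exceeds $ad-2\sqrt d$ outside an event of probability $o(1)$.

*Configurational entropy.* Refine the state $\flat$ by a free decomposition of $\rho^\flat$ with information density $\imath'$. The total cost becomes $c_W+o(1)$. On $\{W=\flat\}$, the new information density is $\imath'+\imath(W;X)$, which is at least $\imath'-\sqrt d$ outside an event of probability $o(1)$.

By (12), the value of (11) at level $a-2d^{-1/2}$ is at least $V^*+\pi_\flat\mathbb P(\imath'>\alpha_1d)-o(1)$. Hence $\mathbb P(\imath'>\alpha_1d)\to0$.

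*Regularity.* Since $\pi_\flat$ is bounded below and $c_W$ is bounded above, $\rho^\flat$ satisfies the moment and Fisher information bounds. Fix $h>0$ and apply Lemma 10 to $(W,X)$. The resulting cost is at most

$$c_W-\pi_\flat\Delta_h(\rho^\flat)+\Delta_h(\rho).$$

The difference $\imath(W;X)-\imath(W;X')=\imath(W;X\mid X')$ has mean at most $C\sqrt h\,d$ by (3). By (6), it exceeds $h^{1/4}d$ with probability at most $Ch^{1/4}+o(1)$. Evaluate (11) for $(W,X')$ at level $a-2d^{-1/2}-h^{1/4}$ and compare with (12). This gives

$$\pi_\flat\Delta_h(\rho^\flat)\le\Delta_h(\rho)+Ch^{1/4}+o(1),$$

uniformly in $\rho$, with $C$ independent of $h$. ∎

### 6.7 Proof of Theorem 3 and Corollary 4

**Selection.** We use a one-sided variant of Yatracos's method [18]. Fix $\varepsilon<1/6$ and a finite set $\mathcal A$ of nonnegative integrable functions with $\log|\mathcal A|=o(n)$. We construct $\hat\rho$ such that

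$$\mathbb E\,\mathrm{TV}(\hat\rho,\rho)\le1-\int f+8\varepsilon+o(1)\tag{13}$$

whenever $0\le f\le\rho$ and $f$ is within $\varepsilon^2$ of $\mathcal A$ in $L^1$.

Let $k=\lceil2/\varepsilon\rceil$. Each tuple of at most $k$ elements of $\mathcal A$ partitions $\mathbb R^d$ according to its first maximal entry. Call $g\in\mathcal A$ *admissible* if its mass on every cell of every such partition is at most the empirical frequency plus $2\varepsilon^2$. By Hoeffding's inequality, the approximant of $f$ is admissible with probability $1-o(1)$. The maximum of at most $k$ admissible functions has mass at most $1+2k\varepsilon^2\le1+6\varepsilon<2$.

Start from $F=0$. While some admissible $g$ has $\int(g-F)_+>\varepsilon$, replace $F$ by $\max(F,g)$. This stops in fewer than $k$ steps. Any density $\hat\rho\ge F/(1+6\varepsilon)$ then satisfies (13).

**Part (a).** We may assume $\Theta(\alpha)<1$. Take $\varepsilon$ small, and $\alpha_0<\alpha_1<b<\alpha$ with $\Theta(\alpha_0)\le\Theta(\alpha)+\varepsilon$. Apply Lemma 14, and then Proposition 13(ii) to the family $\{\rho^\flat\}$. Multiplying its net by a finite grid of masses gives a set $\mathcal A$ that approximates every $\pi_\flat\rho^\flat$. By (13), the limiting risk is at most $\Theta(\alpha)+10\varepsilon$. Let $\varepsilon\to0$ slowly.

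**Part (b), upper bound.** Write $\pi_\flat\rho^\flat=\chi\rho$ with $0\le\chi\le1$. After normalization, the functions $\chi\rho^u$ decompose $\rho^\flat$, with weights $\pi_u\int\chi\rho^u/\pi_\flat$. The conditional law of the label given $x$ is unchanged, so by (1) the cost is at most $c/\pi_\flat\to0$.

Apply Proposition 13(i). Let $\mathcal A$ consist of the squares of a fine net of the unit ball of $\mathcal H$, multiplied by a grid of masses. Outside a set of labels of new weight $o(1)$, (13) applies with $f=\chi\rho^u\le\rho^u$. Averaging over $U$ bounds the risk by $1-\pi_\flat+8\varepsilon+o(1)$.

**Part (b), lower bound.** Take a free decomposition and $a>\alpha$. Draw $N=nd$ independent labels $\omega=(u_1,\dots,u_N)$, and put $\rho^\omega=N^{-1}\sum_i\rho^{u_i}$. By convexity of $j$, the densities $\rho^\omega$ form another free decomposition of $\rho$.

Generate each sample by first choosing a uniform index $i$. Let $A$ be the union of the sets $\{\rho^{u_i}>e^{ad}\rho\}$ over the indices that are never chosen. Then

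$$\mathbb E\,\rho^\omega(A)\ge(1-1/d)\,\mathbb P(\imath>ad).$$

Given the chosen indices, the remaining labels are independent of the data. By Markov's inequality, each of their sets contains a fixed point $x$ with probability at most $e^{-ad}$. Thus $\mathbb E\,\hat\rho(A)\le Ne^{-ad}\to0$ for every estimator.

The supremum in (b) is therefore at least $\Theta(a)$ for every $a>\alpha$, which proves (b). This last bound does not use continuity, so Corollary 4 follows as well. ∎

### 6.8 Proof of Proposition 5

(i) Let $v=\nabla\log\rho$. Integration by parts gives $j(\rho)\le K$. For $Y=X+\sqrt tZ$, the score of $\rho_t$ is $\mathbb E[v(X)\mid Y]$. Hence

$$d\,\Delta_t(\rho)=\mathbb E\big|v(X)-\mathbb E[v(X)\mid Y]\big|^2\le\mathbb E|v(X)-v(Y)|^2\le K^2td.$$

(ii) Let $\tau$ minimize $j(\nu_\tau)+4\tau/t^2$ over $\tau\ge t/2$. Since $j(\nu_{t/2})\le2/t$, we have $\tau\le t$. Minimality gives $\Delta_h(\nu_\tau)\le4h/t^2$ for all $h>0$.

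(iii) Given a free decomposition, let the component label $J$ be independent of $U$ given $X$. Then $\imath(U;X)=\imath(U;J)+\imath(U;X\mid J)$. The first term is at most $-\log\lambda_J$. Apply the log-Sobolev inequalities to $f^2=\mathbb P(U=u\mid X=\cdot)$ and sum. By (1), the second term has mean at most $Kcd/2=o(d)$. Conclude by (6). ∎

## 7 Analysis of densities with bounded Fisher information

We prove Theorem 6. The function $\mathcal R$ is continuous. By its definition, $\mathcal R(\alpha,\cdot)$ is the least concave majorant of $(\log z-\alpha)_+$ on $[1,\infty)$.

### 7.1 Lower bound

Assume $\sigma>1$. Put $z=\max(\sigma,z_\alpha)$, $\lambda=(\sigma-1)/(z-1)$, $v=1/(z\sigma)$ and $P=z/\sigma-v$. Draw $N=nd$ independent centres $\theta_i$ from $\mathcal N(0,PI)$ conditioned on $|\theta|^2\le Pd$, an event of probability at least $1/2$. Set

$$\rho=(1-\lambda)\,\mathcal N(0,\sigma^{-1}I)+\frac\lambda N\sum_i\mathcal N(\theta_i,vI).$$

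Since $1-\lambda+\lambda z=\sigma$, convexity gives $\rho\in\mathcal F_d(\sigma)$.

The Bayes risk is the entropy of a fresh point given the sample, minus its entropy given the centres. Per coordinate, the latter is at most

$$\frac{1-\lambda}2\log\frac{2\pi e}\sigma+\lambda\Big(\alpha+\frac12\log(2\pi ev)\Big)+o(1).$$

To bound the former from below, condition also on the component labels of all $n+1$ points. A fresh cluster point belongs to an unseen cluster with probability at least $1-1/d$. In that case its density is at most twice that of $\mathcal N(0,(z/\sigma)I)$, and its normalized second moment is $z/\sigma-o(1)$. In a seen cluster, its entropy is at least that of $\mathcal N(0,vI)$. So the entropy per coordinate given the sample is at least

$$\frac{1-\lambda}2\log\frac{2\pi e}\sigma+\frac\lambda2\log\frac{2\pi ez}\sigma-o(1).$$

The difference is $\lambda(\log z-\alpha)-o(1)=\mathcal R(\alpha,\sigma)-o(1)$.

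### 7.2 Upper bound

**The estimator.** Fix $0<a<\alpha$ and a small $h>0$. Take $L$ and $\mathcal G$ from Proposition 8 and Lemma 9 with $\varepsilon=h$. Put $N=\lceil de^{ad}\rceil$ and

$$g=\sum_{k\ge1}\frac{\mathcal N(0,khI)}{k(k+1)}.$$

Let $\mathcal A$ consist of all densities $\bar q=\frac23g+\frac13\hat q$, where $\hat q$ is a uniform mixture of $N$ elements of $\mathcal G$, convolved with $\mathcal N(0,hI)$. Average the $n+1$ successive Bayes predictive densities for the uniform prior on $\mathcal A$. The chain rule and convexity give the standard bound (see [19])

$$\mathbb E\,D_{KL}(\rho\|\hat\rho)\le\min_{\bar q\in\mathcal A}D_{KL}(\rho\|\bar q)+\frac{\log|\mathcal A|}{n+1}.$$

The last term tends to zero, so it remains to find a good $\bar q$.

**The price of an unseen state.** Given $\rho\in\mathcal F_d(\sigma)$, take $\mu=\sum_u\pi_uq^u$ from Proposition 8. Consider the decomposition $(U,Y)$ of $p=\mu_h$ into the states $p^u=q^u_h$. Put $\sigma_u^2=(m(p^u)+h)\,j(p^u)$. The Cramér–Rao and Cauchy–Schwarz inequalities give $\sigma_u\ge1$ and $\mathbb E\sigma_U\le\sigma+Ch$.

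Let $\ell^u=\log(p^u/g)$. Keep only the term $k=\lceil m(p^u)/h\rceil$ of $g$, and use Stam's inequality $s\ge\frac12\log(2\pi e/j)$ [21]. This gives

$$\int\ell^up^u\le d\log\sigma_u+2\log\big(2+m(p^u)/h\big).$$

Each $p^u$ satisfies a Poincaré inequality with constant $L^2+h$, and $|\nabla\log g(y)|\le|y|/h$. Hence $\mathbb E\operatorname{Var}_{p^U}(\ell^U)=O(d)$. By Jensen's inequality,

$$\mathbb E\big(\ell^U(Y)-ad\big)_+\le d\,\mathbb E(\log\sigma_U-a)_++o(d)\le d\,\mathcal R(a,\sigma+Ch)+o(d).\tag{14}$$

**Covering the other states.** Put $p^+=\mathbb E[p^U\mathbf 1\{p^U>e^{ad}p\}]$. If $m(q^u)\le d$, let $f^u=p^u\mathbf 1\{p^u\le e^{ad}p\}$ and let $\tilde q^u\in\mathcal G$ approximate $q^u$. Otherwise let $f^u=0$ and choose $\tilde q^u\in\mathcal G$ arbitrarily. Draw $N$ labels and set

$$\hat f=\frac1N\sum_if^{u_i},\qquad\hat q=\frac1N\sum_i\tilde q^{u_i}_h,\qquad r=(p-p^+-\hat f)_+.$$

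By (8), $\mathbb E\int r=O(d^{-1/2})$.

The function $\Psi(x,y)=x\log_+(x/y)$ is convex, homogeneous, and increasing in $x$. Therefore

$$D_{KL}(p\|\bar q)\le\log3+\int\Psi(p^+,g)+\int\Psi(\hat f,\hat q)+\int\Psi(r,g).$$

We bound the three integrals in turn.

- Since $\log(p/g)=\ell^U-\imath$, the first is at most the left side of (14).
- For $m(q^u)\le d$, convexity gives $D_{KL}(q^u_h\|\tilde q^u_h)\le W_2^2(q^u,\tilde q^u)/(2h)\le hd/2$. By (6), the second has expectation at most $hd/2+1$.
- Since $p\le(2\pi h)^{-d/2}$, we have $\log_+(p/g)(y)\le C_h\,d\log(2+|y|^2/d)$. By Cauchy–Schwarz and $r\le p$, the third has expectation $o(d)$.

Thus some $\bar q\in\mathcal A$ satisfies

$$\frac1dD_{KL}(p\|\bar q)\le\mathcal R(a,\sigma+Ch)+\frac h2+o(1).\tag{15}$$

**Returning from $p$ to $\rho$.** By (2) and (3), $w(p,\rho)\le Ch$ and $s(p)-s(\rho)\le Ch$. The density $\bar q$ has the form $\nu_h$ for a probability measure $\nu$. By the Gibbs variational principle,

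$$G(y):=\sqrt{-2h\log\big((2\pi h)^{d/2}\bar q(y)\big)}=\inf_{\nu'}\Big(2h\,D_{KL}(\nu'\|\nu)+\int|y-x|^2d\nu'(x)\Big)^{1/2}.$$

So $G$ is 1-Lipschitz, and $\|G\|_{L^2(\rho)}\le\|G\|_{L^2(p)}+Ch\sqrt d$. For $\xi=p$ and $\xi=\rho$,

$$\frac{\|G\|_{L^2(\xi)}^2}{2hd}=\frac1dD_{KL}(\xi\|\bar q)+s(\xi)-\frac12\log(2\pi h).$$

By (15), this is $O(\log(1/h))$ for $\xi=p$. Subtracting the two identities gives

$$\frac1dD_{KL}(\rho\|\bar q)\le\frac1dD_{KL}(p\|\bar q)+C\sqrt{h\log(1/h)}.$$

All the estimates are uniform over $\mathcal F_d(\sigma)$, and the constants $C$ do not depend on $h$. Let $d\to\infty$, then $h\to0$ and $a\uparrow\alpha$. ∎
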